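# The Minimax Rate for Estimating Jump Spike Pressure under Every Jump Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

The Jump Spike Pressure Index (JSPI) of Chauhan & Xu sums the signed residuals of detected spikes in an order book window. Their main theorem bounds its error by the number $s$ of jumps times a uniform error for the baseline. We replace this bound by the minimax rate, which is an explicit function $\rho(S)$ of the set $S$ of jump locations. A matching lower bound holds for every $S$, and the rate is attained by medians on a stopping-time partition. For $s$ evenly spaced jumps among $n$ observations and an $\alpha$-Hölder baseline, the error falls from $s(\log n/n)^{\alpha/(2\alpha+1)}$ to $s(ns)^{-\alpha/(2\alpha+1)}$. The range of consistency grows from $s=o((n/\log n)^{\alpha/(2\alpha+1)})$ to $s=o(n^{\alpha/(\alpha+1)})$, which is optimal. When $\rho(S)$ decays polynomially, the noise needs no moments, and it may be either locally symmetric or identically distributed with a rough density. If it is neither, no estimator improves on the earlier rate by more than logarithmic factors.

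## 1 Introduction

Abrupt moves in a limit order book can carry information about the next price change. Chauhan & Xu use this to calibrate a trained classifier at test time. They detect spikes with a rolling median and median absolute deviation (MAD), sum the signed residuals, and tilt the class probabilities by the sum. How closely the calibrated classifier follows its oracle counterpart depends on how well this sum is estimated.

Their Theorem 2 treats $T$ observations in $D$ channels, sampled at spacing $1/n$, with rolling windows of size $m$. It states that separated jumps are detected exactly with probability tending to one, and that

$$|\widehat{\mathrm{JSPI}}-\mathrm{JSPI}^\star|=O_p(s\,e_n),\qquad e_n=(m/n)^\alpha+\pi_n+\sqrt{\log(TD)/m}. \tag{1}$$

Here $\pi_n\to0$ is the largest local fraction of jumps, and the residuals are assumed bounded. The bound charges every jump the worst baseline error. However, errors at distant jumps should partly cancel, and a burst of jumps needs a wider window than an isolated one.

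This paper determines how much can be gained. We keep the detection step and refit the baseline on blocks adapted to the detected jumps. Theorem 1 is a finite-sample bound for any blocks, and it already removes $\pi_n$, the logarithm and the boundedness condition from (1). Theorem 2, the main result, gives the minimax rate for each jump set. Theorem 3 shows that some restriction on the shape of the noise is necessary. Theorem 4 adapts to unknown smoothness at a cost of $\sqrt{\log\log T}$.

Once the jumps are located, the problem is to estimate a linear functional of a regression function from observations with gaps. For Gaussian noise, Donoho (1994) expresses such risks through a modulus of continuity. Armstrong & Kolesár (2021) compute optimal linear weights by convex programming in the closely related problem of treatment effects. We show that, for every pattern of gaps, this modulus is equivalent to a minimum over partitions into intervals. This is what allows medians, and hence heavy tails.

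Binned medians and their bias were studied by Brown, Cai & Zhou (2008) for equal bins and i.i.d. noise with a smooth density. Collier, Comminges & Tsybakov (2017) estimate the sum of a sparse Gaussian mean without separation, but with no unknown baseline. We know of no earlier improvement of (1).

## 2 Problem Setup

### 2.1 Notation and Observation Model

JSPI is a sum over price channels, so we treat one channel and combine channels in Section 4.3. Let $\{1,\dots,T\}$ be the indices entering the sum (the interior indices of Chauhan & Xu). We observe

$$X_i=\mu_i+G_i+\xi_i,\qquad i=1,\dots,T,$$

with baseline $\mu$, jumps $G$ and noise $\xi$. The jump set $S=\{i:G_i\ne0\}$ is deterministic and unknown, with $1\le s=|S|<T$. Indices outside $S$ are called *clean*. For an interval $J$ of indices, write

$$s_J=|J\cap S|,\qquad m_J=|J\setminus S|.$$

The letters $c,C$ denote positive constants, universal unless stated otherwise.

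### 2.2 Oracle Target and Rate Functional

The target is the residual oracle of (1),

$$\mathrm{JSPI}^\star=\sum_{i\in S}(X_i-\mu_i).$$

A partition $\mathcal P$ of $\{1,\dots,T\}$ into intervals is *admissible* if $m_J\ge1$ for each block. Sums over blocks always run over the *active* blocks, those with $s_J\ge1$. With the parameters $\alpha,\lambda,\sigma$ of Assumptions 1 and 2 below, define

$$B(\mathcal P)=\lambda\sum_J s_J|J|^\alpha,\qquad V(\mathcal P)=\sum_J\frac{s_J^2}{m_J},$$

$$\rho(S)=\min_{\mathcal P\text{ admissible}}\Big\{B(\mathcal P)+\sigma\sqrt{V(\mathcal P)}\Big\}.$$

## 3 Proposed Estimator: Partitioned JSPI

**Step 1: Jump mask.** Compute an estimate $\widehat S$ of $S$, for example by the median/MAD rule of Chauhan & Xu. The remaining steps use $\widehat S$ in place of $S$. They return zero if $\widehat S$ is empty or contains every index.

**Step 2: Stopping-time partition.** An interval $J$ with $|J|\ge2$ has two children, of lengths $\lfloor|J|/2\rfloor$ and $\lceil|J|/2\rceil$. For $\tau>0$, call an interval $I$ *heavy* if

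$$s_I\ge\tau|I|^\alpha m_I,$$

and *light* otherwise. Starting from $\{1,\dots,T\}$, split an interval whenever it contains a jump and it and both its children are light. Call the result $\mathcal P(\alpha,\tau)$. This is a stopping rule of the type introduced by Calderón & Zygmund (1952). Every block is light or is the whole window, so the partition is admissible.

For $t\in(\sigma^2/\lambda)2^{\mathbb Z}$, put $\mathcal P_t=\mathcal P(\alpha,\lambda t/\sigma^2)$ and

$$E(t)=\sum_{J\in\mathcal P_t}\max\Big\{\lambda s_J|J|^\alpha,\ \frac{\sigma^2s_J^2}{t\,m_J}\Big\}.$$

Since $\lambda s\le E(t)\le\lambda sT^\alpha+\sigma^2s^2/t$, there is a least $\hat t$ in this grid with $E(\hat t)\le\hat t$. Set $\widehat{\mathcal P}=\mathcal P_{\hat t}$.

**Step 3: Block medians and aggregation.** Let $q$ be the dependence parameter of Assumption 2. In each active block $J$, take the clean indices in the most populated residue class modulo $q$, breaking ties by a fixed rule. Drop the last one if their number is even. This gives a set $U_J$ of odd size at least $m_J/(2q)$. Define

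$$M_J=\operatorname{med}\{X_i:i\in U_J\},\qquad \widehat{\mathrm{JSPI}}_{\mathcal P}=\sum_J\sum_{i\in J\cap S}(X_i-M_J).$$

Our estimator is $\widehat{\mathrm{JSPI}}_{\widehat{\mathcal P}}$.

**Step 4: Bias correction for rough noise.** This step is used only under Assumption 4. Let $[x]$ denote $x$ clipped to $[-x_0,x_0]$. Let $b_H(k)$ be the expectation of the clipped median of $k$ independent draws from a distribution function $H$. With the estimate $\widehat F$ of the noise law constructed in Lemma 3, define

$$\widehat{\mathrm{JSPI}}^{\rm cor}=\widehat{\mathrm{JSPI}}_{\widehat{\mathcal P}}+\sum_{J\in\widehat{\mathcal P}}s_J\,b_{\widehat F}(|U_J|).$$

## 4 Theoretical Results

We first bound the error for an arbitrary partition and then identify the optimal rate. We then turn to the calibrated predictions and to tuning. All theorems are proved in Appendix A. In asymptotic statements $n\to\infty$, both $T$ and $S$ may depend on $n$, and the constants in the assumptions are fixed.

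### 4.1 Finite-sample error of the partitioned estimator

**Assumption 1 (Smoothness).** For some $\alpha\in(0,1]$ and $L>0$, with $\lambda=Ln^{-\alpha}$,

$$\mu\in\mathcal H=\{g\in\mathbb R^T:|g_i-g_k|\le\lambda|i-k|^\alpha\text{ for all }i,k\}.$$

**Assumption 2 (Dependence and quantile regularity).** Within each residue class modulo $q$, the $\xi_i$ are independent. There are $\sigma>0$ and $x_0\in(0,\infty]$ such that, for all $i$ and all real $x\in[0,x_0]$,

$$\max\{\mathbb P(\xi_i>x),\mathbb P(\xi_i<-x)\}\le p(x):=\tfrac12\Big(1-\sqrt{1-e^{-x^2/\sigma^2}}\Big).$$

Note that $p(x)\ge\max\{\frac12-\frac{x}{2\sigma},\frac14e^{-x^2/\sigma^2}\}$. The inequality therefore holds if each $\xi_i$ has median zero and density at least $1/(2\sigma)$ on $[-x_0,x_0]$, which is the condition at the median behind (1). If the noise is also uniformly sub-Gaussian, it holds with $x_0=\infty$ and a larger $\sigma$.

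The dependence condition covers all $(q-1)$-dependent noise. Chauhan & Xu instead postulate a concentration bound and verify it for independent samples. We do not cover every process that satisfies their postulate.

The sharp rate needs one of the next two assumptions.

**Assumption 3 (Local symmetry).** For some $\kappa\in\{0\}\cup[1,\infty)$, all $i$ and all real $x\in[0,x_0]$,

$$|\mathbb P(\xi_i>x)-\mathbb P(\xi_i<-x)|\le\kappa x^2/\sigma^2.$$

Symmetric laws satisfy this with $\kappa=0$. Skewed laws with median zero satisfy it if their densities are uniformly Lipschitz at zero.

**Assumption 4 (Common law).** The $\xi_i$ share an unknown distribution function $F$ with $F(0)=1/2$. Its density is at most $f_{\max}$ everywhere and at least $1/(2\sigma)$ on $[-x_0,x_0]$, where $x_0<\infty$. The density need not be continuous.

**Theorem 1 (Error for any partition).** *Suppose Assumptions 1 and 2 hold, and let $\mathcal P$ be an admissible partition chosen as a function of the mask. Evaluate $B$, $V$ and $m_J$ at the true mask, and put*

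$$\zeta=\frac{x_0^2}{4q\sigma^2},\qquad \varphi=2\sum_Je^{-\zeta m_J}\le\frac{4V}{\zeta}e^{-\zeta/(2V)}.$$

*Outside an event of probability at most $\mathbb P(\widehat S\ne S)+\varphi$,*

$$|\widehat{\mathrm{JSPI}}_{\mathcal P}-\mathrm{JSPI}^\star|\le B+|W|+\beta.$$

*Here $\mathbb P(|W|>C_0q\sigma\sqrt{uV})\le2e^{-u}$ for all $u>0$, with $C_0$ universal, and $\beta\le2\sigma\sqrt q\sum_Js_J/\sqrt{m_J}$. Under Assumption 3, also $\beta\le6\kappa q\sigma V$.*

**Corollary 1 (Fixed block length).** *Suppose Assumptions 1 and 2 hold and $\mathbb P(\widehat S\ne S)\to0$. Let $m\le T$ satisfy $\log(2s)=o(m)$, and suppose any $m$ consecutive indices contain at most $m/2$ jumps. Then blocks with lengths in $[m,2m)$ give an error of*

$$O_p\big(s\{(m/n)^\alpha+m^{-1/2}\}\big).$$

*The same holds for the sum over any number of arbitrarily dependent channels, with $s$ the total number of jumps, if all the masks are jointly recovered.*

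**Remark 1 (Mask recovery).** Exact detection needs neither $\pi_n\to0$ nor growing windows. Suppose every window of radius $r$ has a strict majority of clean indices, and $\max_i|\xi_i|\le K$. The rolling median $\bar X_i$ then lies between the extreme clean values of its window. Hence

$$|X_i-\bar X_i-G_i|\le\tau_0:=2K+\lambda r^\alpha.$$

If $|G_i|>2\tau_0$ on $S$, it follows that $\{i:|X_i-\bar X_i|>\tau_0\}=S$. Taking $r=T$ shows that every $S$ with $s<T/2$ is recoverable once the jumps are large enough.

### 4.2 The minimax rate

**Theorem 2 (Minimax rate for every jump configuration).** *Write $\rho=\rho(S)$. In (a) and (b), suppose Assumptions 1 and 2 hold, $\mathbb P(\widehat S\ne S)\to0$ and $\rho\to0$.*

*(a) Under Assumption 3,*

$$|\widehat{\mathrm{JSPI}}_{\widehat{\mathcal P}}-\mathrm{JSPI}^\star|=O_p(\rho).$$

*If $\kappa=0$ and $x_0=\infty$, the condition $\rho\to0$ is not needed.*

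*(b) Under Assumption 4, if $T\ge n$,*

$$|\widehat{\mathrm{JSPI}}^{\rm cor}-\mathrm{JSPI}^\star|=O_p\Big(\rho+\rho^{1+\frac{\alpha}{\alpha+1}}e^{2\sqrt{\log n}}\Big).$$

*This is $O_p(\rho)$ whenever $\rho=O(n^{-\epsilon})$ for some $\epsilon>0$.*

*(c) Let the noise be i.i.d. with an absolutely continuous density of finite Fisher information $\mathcal I$. Fix any $T$, $\lambda$, $S$ and $A>0$. For every estimator $\widetilde{\mathrm{JSPI}}$, even one that knows $S$ and the noise law, there are $\mu\in\mathcal H$ and jumps on $S$ with sizes in $[A,A+\rho]$ such that*

$$\mathbb P\Big(|\widetilde{\mathrm{JSPI}}-\mathrm{JSPI}^\star|\ge\frac{c\rho}{1+\sigma\sqrt{\mathcal I}}\Big)\ge\frac14.$$

Part (c) allows arbitrarily large jumps. It also allows bounded noise, such as the density $\sigma^{-1}\cos^2(\pi x/2\sigma)$ on $[-\sigma,\sigma]$. So the separation and boundedness assumptions behind (1) do not permit a faster rate. For this noise, or for Gaussian or Cauchy noise, and with a recoverable mask, uniformly consistent estimation is possible **if and only if** $\rho(S)\to0$.

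The rate has a closed form for the block spikes considered by Chauhan & Xu.

**Corollary 2 (Block spikes).** *Let $S$ consist of $k$ runs of $b$ consecutive jumps, one in each of $k$ disjoint intervals of length $\lfloor T/k\rfloor$, with $s=kb\le T/2$. Up to universal constants,*

$$\rho(S)\asymp s\left\{\lambda b^\alpha+\Big(\frac{\lambda\sigma^{2\alpha}}{k^\alpha}\Big)^{\frac1{2\alpha+1}}+\frac{\sigma}{\sqrt T}\right\}.$$

*In particular, for $T=n$ and $b=1$, we have $\rho(S)\to0$ exactly when $s=o(n^{\alpha/(\alpha+1)})$, and then $\rho(S)\asymp s(ns)^{-\alpha/(2\alpha+1)}$.*

In this last case, the best window in (1) gives $s(\log n/n)^{\alpha/(2\alpha+1)}$. The gain is therefore a factor $(s\log n)^{\alpha/(2\alpha+1)}$. For a Lipschitz baseline, the number of jumps that can be handled rises from $o((n/\log n)^{1/3})$ to $o(n^{1/2})$.

**Remark 2 (Unequal blocks).** Let $\alpha=1$ and $T=n$. Place one run of about $n^{0.3}$ jumps in the first half of the window, and about $n^{0.45}$ evenly spaced jumps in the second. Applying Corollary 2 to each half gives $\rho=O(n^{-1/30})$. In contrast, admissible blocks of a common length $m$ have

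$$B+\sigma\sqrt V\gtrsim n^{-0.55}m+n^{0.3}m^{-1/2}\gtrsim n^{1/60},$$

because the run meets at most two blocks.

Assumptions 3 and 4 cannot both be dropped.

**Theorem 3 (Noise that is both rough and time-varying).** *Let $\lambda\le1$, and fix any $T$, $S$ and $A>0$. For every estimator there are $\mu\in\mathcal H$, jumps on $S$ of size at least $A$, and independent noise variables such that*

$$\mathbb P\Big(|\widetilde{\mathrm{JSPI}}-\mathrm{JSPI}^\star|\ge\frac{c\,s\,\lambda^{1/(2\alpha+1)}}{\log(2s)}\Big)\ge\frac14.$$

*The noise variables are bounded by 3 and have median zero. Their densities are at most $1/2$ everywhere and at least $1/4$ on $[-1/4,1/4]$.*

Under Assumptions 1 and 2 alone, Corollary 1 with $m\asymp n^{2\alpha/(2\alpha+1)}$ is thus optimal up to a factor $\log(2s)$.

### 4.3 Prediction convergence

Let $p_z(y)\propto p^{\rm base}(y)e^{\eta yz}$, $y\in\{-1,0,1\}$, be the prediction calibrated with index value $z$.

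**Corollary 3.** *Consider a fixed number of arbitrarily dependent channels, for each of which Theorem 2 gives error $O_p(\rho(S_j))$. Let $\hat z$ and $z^\star$ be the summed estimates and oracles, and let $\bar\rho=\sum_j\rho(S_j)$. Then $d_{\rm TV}(p_{\hat z},p_{z^\star})=O_p(\eta\bar\rho)$, and both KL divergences are $O_p(\eta^2\bar\rho^2)$.*

Indeed, $p_{\hat z}$ is the tilt of $p_{z^\star}$ by $a=\eta(\hat z-z^\star)$. By Theorem 1 of Chauhan & Xu, such a tilt moves a distribution by at most $\tanh(|a|/2)$ in total variation and $a^2/2$ in either KL divergence.

### 4.4 Data-driven selection of the partition

We remove the need to know $\alpha$ and $L$ by the comparison method of Goldenshluger & Lepski (2011). Fix $\delta\in(0,1)$, and set $N=\lceil\log T\rceil$, $K=8N^2$ and $u=\log(3K^2/\delta)$. Let $\mathfrak F$ consist of those partitions $\mathcal P(j/N,2^k)$, with $1\le j\le N$ and $k\in\mathbb Z$, for which $V\le\zeta/(4u)$. Their blocks are nested or disjoint, so the maximal blocks of any two form a partition $\mathcal P\vee\mathcal Q$. Define

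$$w(\mathcal P)=C_0q\sigma\sqrt{uV(\mathcal P)}+6\kappa q\sigma V(\mathcal P),$$

$$\widehat B(\mathcal P)=\max_{\mathcal Q\in\mathfrak F}\big(|\widehat{\mathrm{JSPI}}_{\mathcal P\vee\mathcal Q}-\widehat{\mathrm{JSPI}}_{\mathcal Q}|-2w(\mathcal Q)\big)_+.$$

Let $\widetilde{\mathcal P}$ minimize $\widehat B+2w$ over $\mathfrak F$. If $\mathfrak F$ is empty, use a single block.

**Theorem 4 (Adaptation).** *Suppose Assumptions 1–3 hold and $\rho\le cx_0/\sqrt{qu}$. With probability at least $1-\delta-\mathbb P(\widehat S\ne S)$,*

$$|\widehat{\mathrm{JSPI}}_{\widetilde{\mathcal P}}-\mathrm{JSPI}^\star|\le Cq\big(\sqrt u\,\rho+\kappa\rho^2/\sigma\big).$$

For fixed $\delta$, $u$ is of order $\log\log T$.

## 5 Conclusion and Future Directions

The difficulty of estimating JSPI depends on where the jumps lie, and $\rho(S)$ measures it up to constants. Like (1), our upper bounds require exact recovery of the mask, and jumps too small to detect are not treated. Under Assumption 4 alone, a gap remains when $\rho$ decays very slowly, and we give no efficient algorithm for Step 4. Theorem 3 leaves a logarithmic gap. The results are theoretical, and the effect of the refit on forecasting benchmarks remains to be tested.

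## References

M. G. Akritas and I. Van Keilegom. Non-parametric estimation of the residual distribution. *Scandinavian Journal of Statistics*, 28, 2001.

T. B. Armstrong and M. Kolesár. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 89, 2021. arXiv:1712.04594.

L. D. Brown, T. T. Cai and H. H. Zhou. Robust nonparametric estimation via wavelet median regression. *Annals of Statistics*, 36:2055–2084, 2008.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041, 2011.

A. P. Calderón and A. Zygmund. On the existence of certain singular integrals. *Acta Mathematica*, 88, 1952.

J. Chauhan and F. Xu. A theoretical jump spike pressure framework for high-frequency prediction calibration. Preprint.

O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45, 2017.

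D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics*, 39, 2011.

T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9, 1989.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

U. U. Müller, A. Schick and W. Wefelmeyer. Estimating the error distribution function in nonparametric regression. arXiv:1810.01645, 2018.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Whitney. On functions with bounded $n$th differences. *Journal de Mathématiques Pures et Appliquées*, 36, 1957.

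## A Detailed Theoretical Results

In the upper bounds we analyze the estimators computed with the true mask. They coincide with the actual estimators on $\{\widehat S=S\}$, so no conditioning on that event is involved.

### A.1 Supporting Lemmas

**Lemma 1 (Medians of non-identical variables).** *Let $M$ be the median of $k=2r+1$ independent variables satisfying the inequality in Assumption 2. Then*

$$\max\{\mathbb P(M>x),\mathbb P(M<-x)\}\le e^{-kx^2/(2\sigma^2)}\qquad(0\le x\le x_0),$$

*and the clipped median satisfies $|\mathbb E\,[M]|\le\sigma\sqrt{\pi/(2k)}$. Under Assumption 3, also $|\mathbb E\,[M]|\le3\kappa\sigma/k$.*

*Proof.* Chernoff's bound gives the tail estimate $\{4p(x)(1-p(x))\}^{k/2}=e^{-kx^2/(2\sigma^2)}$. The first bound on the mean then follows from

$$\mathbb E\,[M]=\int_0^{x_0}\{\mathbb P(M>x)-\mathbb P(M<-x)\}\,dx.$$

For $k=1$, the last claim follows from this formula if $\kappa=0$, and from the first bound if $\kappa\ge1$. Now let $r\ge1$.

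Consider $2r$ independent Bernoulli variables with parameters in $[0,1/2]$. We claim that the probability of exactly $r$ successes is nondecreasing in each parameter. Its derivative is a positive multiple of $e_{r-1}-e_r$, where $e_j$ is the elementary symmetric polynomial in the odds $o_l\le1$ of the other $2r-1$ variables. The claim follows from

$$re_r=\sum_{|A|=r-1}\Big(\prod_{l\in A}o_l\Big)\sum_{l\notin A}o_l\le re_{r-1}.$$

Let $\Phi$ be the probability of at least $r+1$ successes in $k$ independent trials, as a function of their parameters. Each partial derivative of $\Phi$ is the probability of exactly $r$ successes in the other trials. By the claim, on $[0,p(x)]^k$ it is at most

$$\binom{2r}{r}\{p(x)(1-p(x))\}^r\le(\pi r)^{-1/2}e^{-rx^2/\sigma^2}.$$

Both $\mathbb P(M>x)$ and $\mathbb P(M<-x)$ are values of $\Phi$ on this cube, at points whose coordinates differ by at most $\kappa x^2/\sigma^2$. Therefore

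$$|\mathbb E\,[M]|\le\frac{k\kappa}{\sqrt{\pi r}}\int_0^\infty\frac{x^2}{\sigma^2}e^{-rx^2/\sigma^2}dx=\frac{k\kappa\sigma}{4r^2}\le\frac{3\kappa\sigma}{k}.\qquad\square$$

**Lemma 2 (Partitions and the modulus of continuity).** *Write $\|g\|^2=\sum_{i\notin S}g_i^2$.*

1. *Every $g\in\mathcal H$ satisfies $\sum_Sg_i\le\rho\max\{1,\|g\|/\sigma\}$.*
2. *Some nonnegative $g\in\mathcal H$ has $\sum_Sg_i=\rho/1152$ and $\|g\|^2\le6\sigma^2$.*
3. *$B(\widehat{\mathcal P})+\sigma\sqrt{V(\widehat{\mathcal P})}\le C\rho$.*

*Proof.* For $i\in J$ we have $g_i\le\lambda|J|^\alpha+m_J^{-1}\sum_{k\in J\setminus S}g_k$. Summing over $S$ and using Cauchy–Schwarz gives $\sum_Sg_i\le B+\sqrt V\|g\|$ for every admissible partition. This proves part 1.

By the definition of $E$, we have $B(\mathcal P_t)\le E(t)$ and $\sigma^2V(\mathcal P_t)\le tE(t)$. Hence

$$\rho\le B(\widehat{\mathcal P})+\sigma\sqrt{V(\widehat{\mathcal P})}\le2\hat t. \tag{2}$$

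Put $t=\hat t/2$, so that $E(t)>t$. An interval $I$ is now heavy when $\sigma^2s_I\ge t\lambda|I|^\alpha m_I$. Let $E_J$ be the summand of $E(t)$ for an active block $J\in\mathcal P_t$. We construct a nonnegative $f^J\in\mathcal H$ with

$$\sum_{i\in S\cap J}f^J_i\ge\frac{E_J}{288},\qquad\|f^J\|^2\le\frac{6\sigma^2E_J}{t}. \tag{3}$$

If $J$ is heavy, it is the whole window, and $E_J=\sigma^2s_J^2/(tm_J)$. The constant $f^J=\sigma^2s_J/(tm_J)$ satisfies (3).

Otherwise $J$ is light, so $E_J=\lambda s_J|J|^\alpha$. It has a heavy child $I$, and $|J|\le3|I|$. Heaviness of $I$ gives

$$m_I\lambda^2|I|^{2\alpha}\le\sigma^2\lambda s_I|I|^\alpha/t\le\sigma^2E_J/t. \tag{4}$$

*Case $m_I\ge|I|/2$.* Take $f^J_i=\lambda(|I|^\alpha-\operatorname{dist}(i,I)^\alpha)_+$. Its support has at most $3|I|\le6m_I$ points, so (4) gives the norm bound. Since $J$ is light and $I$ is heavy,

$$\sigma^2s_J<t\lambda|J|^{1+\alpha}\le18t\lambda|I|^\alpha m_I\le18\sigma^2s_I.$$

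Thus $\sum_{S\cap J}f^J_i\ge\lambda s_I|I|^\alpha\ge E_J/54$.

*Case $m_I<|I|/2$.* Take $f^J_i=\lambda\operatorname{dist}(i,\mathbb Z\setminus I)^\alpha$. It vanishes off $I$, so (4) again gives the norm bound. At most $|I|/4$ points of $I$ lie within distance $|I|/8$ of its complement. As $s_I>|I|/2$, at least $|I|/4$ jumps lie farther inside. Hence $\sum_{S\cap J}f^J_i\ge\lambda|I|^{1+\alpha}/32\ge E_J/288$.

The pointwise maximum $f=\max_Jf^J$ belongs to $\mathcal H$. By (3), $\sum_Sf_i\ge E(t)/288$ and $\|f\|^2\le6\sigma^2E(t)/t$. Since $t<E(t)$, the vector $g=tf/E(t)$ lies in $\mathcal H$ and satisfies

$$\sum_Sg_i\ge\hat t/576,\qquad\|g\|^2\le6\sigma^2.$$

By (2), scaling $g$ down proves part 2. Part 1 applied to $g$ gives $\hat t\le576\sqrt6\,\rho$, and (2) then proves part 3. $\square$

The next lemma supplies $\widehat F$ for Step 4. The usual estimator of a noise law is the empirical distribution of residuals, analyzed under smoothness of the density (Akritas & Van Keilegom, 2001; Müller, Schick & Wefelmeyer, 2018). Assumption 4 provides no smoothness, so we use a minimum distance fit.

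**Construction of $\widehat F$.** Let $\ell$ be the largest positive integer with $\lambda(2q\ell)^\alpha\le1/\ell$ and $2q\ell^2\le T$. If there is none, or if $s>\ell$, omit Step 4. Otherwise divide the first $\ell^2$ clean multiples of $q$, in order, into cells $\mathcal C_1,\dots,\mathcal C_\ell$ of size $\ell$.

Call $\vartheta\in\mathbb Z^\ell$ a *path* if $|\vartheta_{a+1}-\vartheta_a|\le1$ for all $a$. Below, $I$ ranges over intervals of $\{1,\dots,\ell\}$, and $A$ over intervals $(y,y']$ with $y\ge-\infty$. Define

$$N_\vartheta(I,A)=\sum_{a\in I}\#\{i\in\mathcal C_a:\ell X_i-\vartheta_a\in A\},\qquad \omega(I,A)=|I|+\min\{|A|,\ell\},$$

$$\mathcal D(\vartheta,H)=\sup_{I,A}\frac{\big|N_\vartheta(I,A)-\ell|I|\,H(A/\ell)\big|}{\omega(I,A)}.$$

Here $H$ ranges over a fixed countable, uniformly dense subset of the continuous distribution functions with $H(0)=1/2$. Let $(\hat\vartheta,\widehat F)$ be the first pair, in a fixed enumeration, that comes within 1 of the infimum of $\mathcal D$.

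**Lemma 3 (Noise law).** *Suppose Assumptions 1, 2 and 4 hold and $s\le\ell$. For large $\ell$, with probability at least $1-1/\ell$,*

$$\|\widehat F-F\|_\infty\le C\ell^{-1}e^{2\sqrt{\log\ell}}.$$

*In this lemma and its proof, constants may depend on $f_{\max}$, $\sigma$ and $x_0$.*

*Proof.* Put $\Gamma(y)=\ell F(y/\ell)$, which is $f_{\max}$-Lipschitz, and $\widehat\Gamma(y)=\ell\widehat F(y/\ell)$. Let $Z_a(y)=\#\{i\in\mathcal C_a:\ell\xi_i\le y\}-\Gamma(y)$. We write $\Gamma(A)$ and $Z_a(A)$ for increments over $A$.

**Step 1: Rectangles.** With probability at least $1-1/\ell$,

$$\Big|\sum_{a\in I}Z_a(A)\Big|\le C(\log\ell)\,\omega(I,A)\quad\text{for all }I,A. \tag{5}$$

To see this, first take the endpoints of $A$ from a grid on which $\Gamma$ has the values $0,1,\dots,\ell$. Bernstein's inequality and a union bound over at most $\ell^4$ pairs give the bound $C(\sqrt{|I|\Gamma(A)\log\ell}+\log\ell)$. A general $A$ lies between two grid intervals whose $\Gamma$-masses are within 2 of its own, which costs at most $2|I|$ more. Since $\Gamma(A)\le\min\{f_{\max}|A|,\ell\}$, (5) follows. We work on this event from now on.

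**Step 2: Paths.** We use a dyadic discrepancy argument in the spirit of Leighton & Shor (1989). Let $d$ be any sequence with steps of size at most 2. Halve $I$ repeatedly down to singletons. For a child $I'$ of $I''$, (5) gives

$$\Big|\sum_{a\in I'}\{Z_a(y+d_{\min I'})-Z_a(y+d_{\min I''})\}\Big|\le C|I''|\log\ell.$$

Each of the at most $\lceil\log_2\ell\rceil$ generations contributes $C|I|\log\ell$ in total. Telescoping at both endpoints of $A$ and using (5) once more yields

$$\Big|\sum_{a\in I}Z_a(A+d_a)\Big|\le C(\log\ell)^2\,\omega(I,A). \tag{6}$$

Let $i_a=\min\mathcal C_a$ and $\theta_a=\lfloor\ell\mu_{i_a}\rfloor$. The index $i_{a+1}$ and all indices of $\mathcal C_a$ lie within $q(\ell+s)\le2q\ell$ of $i_a$. So $\theta$ is a path, and $|\ell\mu_i-\theta_a|\le2$ on $\mathcal C_a$.

For any path $\vartheta$, put $d=\vartheta-\theta$. The events $\{\ell X_i-\vartheta_a\in A\}$ and $\{\ell\xi_i\in A+d_a\}$ can differ only if $\ell\xi_i$ is within 2 of an endpoint of $A+d_a$. By (6), this happens for at most $C|I|(\log\ell)^2$ indices in the cells of $I$. Hence, with $\Lambda=C(\log\ell)^2\ge1$,

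$$\Big|N_\vartheta(I,A)-\sum_{a\in I}\Gamma(A+d_a)\Big|\le\Lambda\,\omega(I,A).$$

Taking $\vartheta=\theta$ gives $\mathcal D(\theta,F)\le\Lambda$. As $\mathcal D$ is continuous in $H$ for the uniform norm, $\mathcal D(\hat\vartheta,\widehat F)\le2\Lambda$. From now on let $d=\hat\vartheta-\theta$. Then

$$\Big|\frac1{|I|}\sum_{a\in I}\Gamma(A+d_a)-\widehat\Gamma(A)\Big|\le3\Lambda\Big(1+\frac{\min\{|A|,\ell\}}{|I|}\Big). \tag{7}$$

**Step 3: Second differences.** We show that $\Gamma$ is nearly affine on the scale $R=\max d-\min d\le2\ell$. Let $\nabla_u\Gamma(y)=\Gamma(y+u)-\Gamma(y)$ and

$$\Omega(h)=\sup\{|\nabla_u\nabla_v\Gamma(y)|:y\in\mathbb R,\ |u|\le h,\ |v|\le R\}\le2f_{\max}h.$$

By translation, it suffices to consider $u,v\ge0$.

Fix $0\le u\le h\le R$ and an integer $1\le k\le\ell$. Given $a$, choose an interval $I\ni a$ of length $k$. For $b\in I$ we have $|d_b-d_a|\le2k$. Since difference operators commute and $u\le R$,

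$$|\nabla_u\Gamma(y+d_b)-\nabla_u\Gamma(y+d_a)|\le\Omega(2k).$$

Thus (7) gives, for all $a$ and $y$,

$$|\nabla_u\Gamma(y+d_a)-\nabla_u\widehat\Gamma(y)|\le3\Lambda(1+h/k)+\Omega(2k).$$

For $v\in[0,R]$, choose $a$ minimizing $d$, and $b$ with $|d_b-d_a-v|\le1$. This is possible because the steps of $d$ are at most 2. Applying the last display to $a$ and to $b$ gives

$$\Omega(h)\le6\Lambda(1+h/k)+2f_{\max}+2\Omega(2k).$$

Let $K=e^{\sqrt{\log\ell}}$. For $2K\le h\le R$, the choice $k=\lfloor h/(2K)\rfloor$ yields $\Omega(h)\le C\Lambda K+2\Omega(h/K)$. Starting from $h=R$, at most $\sqrt{\log\ell}$ iterations reach $h<2K$, where $\Omega(h)\le4f_{\max}K$. Therefore

$$\Omega(R)\le C\Lambda K2^{\sqrt{\log\ell}}\le CK^2.$$

**Step 4: Removing the shift.** On any interval of length $R$, $\Gamma$ is within $\Omega(R)$ of its chord (a case of Whitney, 1957). Indeed, take a point where the deviation is largest in absolute value. The second difference centered there and reaching the nearer endpoint is at least as large in absolute value.

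Consequently, with $\bar d$ the average of $d$,

$$\Big|\ell^{-1}\sum_a\Gamma(y+d_a)-\Gamma(y+\bar d)\Big|\le2\Omega(R).$$

Apply (7) with $I=\{1,\dots,\ell\}$ and $A=(-\infty,y]$ to obtain

$$\sup_x|\widehat F(x)-F(x+\bar d/\ell)|\le CK^2/\ell.$$

Since $\widehat F(0)=F(0)=1/2$, the lower bound on the density gives $|\bar d|\le CK^2$ for large $\ell$. The upper bound on the density completes the proof. $\square$

### A.2 Main Results

**Proof of Theorem 1.** Let $Y_J=\operatorname{med}\{\xi_i:i\in U_J\}$. By monotonicity of the median,

$$\min_J\mu\le M_J-Y_J\le\max_J\mu. \tag{8}$$

Hence

$$\mathrm{JSPI}^\star-\widehat{\mathrm{JSPI}}_{\mathcal P}=D(\mathcal P)+\sum_Js_JY_J, \tag{9}$$

where $D(\mathcal P)=\sum_J\sum_{i\in S\cap J}(M_J-Y_J-\mu_i)$ satisfies $|D(\mathcal P)|\le B$.

By Lemma 1 and $|U_J|\ge m_J/(2q)$, we have $Y_J=[Y_J]$ for all active $J$, except with probability at most $\varphi$. The stated bound on $\varphi$ follows from $\sum_Jm_J^{-1}\le V$ and $e^{-\zeta m_J}\le e^{-\zeta/(2V)}\cdot2/(\zeta m_J)$.

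Set

$$W=\sum_Js_J\big([Y_J]-\mathbb E\,[Y_J]\big),\qquad\beta=\sum_Js_J\big|\mathbb E\,[Y_J]\big|.$$

Both bounds on $\beta$ follow from Lemma 1, using $\sum_Js_J/m_J\le V$ for the second.

For $W$ we use three facts about the sub-Gaussian norm, each valid up to universal constants (Vershynin, 2018, Proposition 2.5.2, Lemma 2.6.8 and Proposition 2.6.1). A tail bound $2e^{-x^2/K^2}$ is equivalent to norm at most $K$. Centering does not increase the norm. Squared norms are subadditive for independent centered variables.

By Lemma 1, the summand for $J$ has squared norm at most $Cq\sigma^2s_J^2/m_J$. Summands whose sets $U_J$ lie in the same residue class are independent. The triangle inequality and Cauchy–Schwarz over the $q$ classes give $\|W\|_{\psi_2}\le Cq\sigma\sqrt V$. $\square$

**Proof of Corollary 1.** Every block has $m_J\ge m/2$. Thus $B\le\lambda s(2m)^\alpha$, $\sqrt V\le\sum_Js_J/\sqrt{m_J}\le s\sqrt{2/m}$, and $\varphi\le2se^{-\zeta m/2}$. Moreover $\mathbb E|W|\le Cq\sigma\sqrt V$. These bounds are linear in $s$, so they add over channels. Markov's inequality finishes the proof. $\square$

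**Proof of Corollary 2.** Put $m_*=(\sigma^2/(k\lambda^2))^{1/(2\alpha+1)}$. Enclosing each run in a block of length $m\in[2b,\lfloor T/k\rfloor]$ inside its interval gives

$$\rho\le s\big\{\lambda m^\alpha+\sigma\sqrt{2/(km)}\big\}.$$

Taking $m=\lceil m_*\rceil$, truncated to this range, proves the upper bound.

For the lower bound, apply part 1 of Lemma 2 to three vectors. The vector $g_i=\lambda\operatorname{dist}(i,\mathbb Z\setminus S)^\alpha$ gives $\rho\ge cs\lambda b^\alpha$. The constant $\sigma/\sqrt T$ gives $\rho\ge s\sigma/\sqrt T$. Finally, $g_i=\lambda(m_*^\alpha-\operatorname{dist}(i,S)^\alpha)_+$ is nonzero at no more than $2km_*$ clean indices. So $\|g\|^2\le2\sigma^2$, and $\rho\ge s\lambda m_*^\alpha/\sqrt2$. $\square$

The last vector may be used for any $S$, viewed as $k=s$ runs of length one. Hence always

$$\rho(S)\ge2^{-1/2}\big(\sigma^{2\alpha}\lambda s^{\alpha+1}\big)^{1/(2\alpha+1)}. \tag{10}$$

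**Proof of Theorem 2.** *(a)* By part 3 of Lemma 2, $\widehat{\mathcal P}$ has $B\le C\rho$ and $V\le C\rho^2/\sigma^2$. Theorem 1 gives $W=O_p(\rho)$, $\beta\le C\kappa q\rho^2/\sigma$ and $\varphi\le Cq\rho^2/x_0^2$. The last two quantities are negligible when $\rho\to0$. They vanish when $\kappa=0$ and $x_0=\infty$.

*(b)* Since $T\ge n$ and $\alpha/(\alpha+1)\le1/2$, we have $\ell\asymp n^{\alpha/(\alpha+1)}$. By (10),

$$s/\ell=O\big(\rho^{(2\alpha+1)/(\alpha+1)}\big)\to0,$$

so Lemma 3 applies.

Under Assumption 4, the clipped quantile function $v\mapsto[F^{-1}(v)]$, extended by constants outside $(0,1)$, is $2\sigma$-Lipschitz. If $\|H-F\|_\infty\le\epsilon$, then $F^{-1}(v-\epsilon)\le H^{-1}(v)\le F^{-1}(v+\epsilon)$. A sample median is the quantile transform of a median of uniform variables. Therefore

$$|b_H(k)-b_F(k)|\le2\sigma\|H-F\|_\infty\quad\text{for all odd }k.$$

Also $\mathbb E\,[Y_J]=b_F(|U_J|)$. By (9), outside an event of probability $\varphi\to0$,

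$$|\widehat{\mathrm{JSPI}}^{\rm cor}-\mathrm{JSPI}^\star|\le B+|W|+2\sigma s\|\widehat F-F\|_\infty.$$

Lemma 3 and the bound on $s/\ell$ give the result.

*(c)* Take $g$ from part 2 of Lemma 2. Let $\mu^0=0$ and $\mu^1=g/\{3(1+\sigma\sqrt{\mathcal I})\}$. For $j=0,1$, set $G^j_i=A+\rho-\mu^j_i$ on $S$. These jump sizes lie in $[A,A+\rho]$, and the observations on $S$ have the same law in both models.

Shifting the noise density $f$ by $d$ gives $\int(\sqrt{f(x-d)}-\sqrt{f(x)})^2dx\le\mathcal Id^2/4$. The squared Hellinger distance between the two models is thus at most $\mathcal I\|\mu^1\|^2/4\le1/6$. Their total variation distance is therefore below $1/2$.

As functions of the data, the two targets differ by the constant $\gamma=\sum_S\mu^1_i$. No estimate is within less than $\gamma/2$ of both. In one of the models, the error is therefore at least $\gamma/2$ with probability at least $1/4$. $\square$

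### A.3 Necessity of a Shape Condition

**Proof of Theorem 3.** We use the moment matching method of Lepski, Nemirovski & Spokoiny (1999). Lemma 1 of Cai & Low (2011), together with Bernstein's bound quoted there, gives the following. There is $c_0>0$ such that, for each even $K$, two probability measures on $[-1,1]$ have equal moments through order $K$ and first absolute moments differing by at least $c_0/K$.

**Step 1: A family with a nonsmooth median.** For $|a|\le1/16$, let the density $f_a$ equal

$$\tfrac14-a,\qquad\tfrac14,\qquad\tfrac12,\qquad\tfrac14+a$$

on $[-2,-1)$, $[-1,0)$, $[0,\frac12)$ and $[\frac12,\frac32]$ respectively. Its median is $M(a)=3a-|a|\in[-\frac14,\frac18]$. After centering at the median, it has the properties listed in the theorem. Moreover $f_a/f_0=1+ah$, where $h$ has mean 0 and second moment 8 under $f_0$.

**Step 2: The baselines.** Put $m=\lceil\lambda^{-2/(2\alpha+1)}\rceil$ and $\delta=1/(16\sqrt m)$, so that $16\delta\le\lambda m^\alpha$. Divide $\mathbb Z$ into consecutive intervals of length $m$. One of the three families consisting of every third interval contains at least $s/3$ jumps. Let $J_1,J_2,\dots$ be the intervals of that family which contain jumps; there are at most $s$ of them.

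The functions $\psi_b(i)=(1-\operatorname{dist}(i,J_b)/m)_+$ have disjoint supports, each of size at most $3m$. For $\theta_b\in[-\delta,\delta]$, define

$$a_i=\sum_b\theta_b\psi_b(i),\qquad\mu_i=M(a_i).$$

Then $|\mu_i-\mu_k|\le8\delta\min\{1,|i-k|/m\}$, so $\mu\in\mathcal H$.

Draw the observations independently. At clean indices let $X_i\sim f_{a_i}$. On $S$, let $\xi_i\sim f_0$ and $G_i=A+1-\mu_i$, so that the law of $X_i$ does not depend on $\theta$. Estimating $\mathrm{JSPI}^\star$ is equivalent to estimating

$$\Psi=\sum_S\mu_i=\sum_bw_bM(\theta_b),\qquad w_b=\sum_{i\in S}\psi_b(i),\qquad\sum_bw_b\ge s/3.$$

Let $K$ be the least even integer with $2^K\ge16s$, and put $\gamma=c_0\delta s/(3K)$. It suffices to force an error of $\gamma/64$ with probability $1/4$.

**Step 3: The case $64\delta\|w\|_2>\gamma$.** Compare $\theta=0$ with $\theta=\delta w/\|w\|_2$. The values of $\Psi$ differ by $2\delta\|w\|_2>\gamma/32$. The chi-square divergence is at most $e^{24m\delta^2}-1<1$, so the total variation distance is below $1/2$. The two-point argument of Theorem 2(c) applies.

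**Step 4: The case $64\delta\|w\|_2\le\gamma$.** Draw the $\theta_b$ independently from one of the two moment-matched measures, rescaled to $[-\delta,\delta]$. The two prior means of $\Psi$ differ by at least $\gamma$. Under either prior, its standard deviation is at most $4\delta\|w\|_2\le\gamma/16$.

For the clean observations in the support of $\psi_b$, the likelihood ratio with respect to $\theta_b=0$ is

$$\prod_i\big(1+\theta_b\psi_b(i)h(X_i)\big)=\sum_j\theta_b^je_j.$$

Under $\theta_b=0$, the coefficients $e_j$ are orthogonal and $\mathbb Ee_j^2\le(24m)^j/j!$. The squared $L^2$ distance between the two averaged likelihood ratios is therefore at most

$$4\sum_{j>K}\frac{(24m\delta^2)^j}{j!}\le4\cdot4^{-K}.$$

Each $b$ thus contributes at most $2^{-K}$ in total variation. The two mixture laws are within $s2^{-K}\le1/16$.

Suppose an estimator of $\Psi$ had error below $\gamma/4$ with probability above $3/4$ for every $\theta$. By Chebyshev's inequality, under each mixture it would lie within less than $\gamma/2$ of that prior mean with probability above $11/16$. These two events are disjoint, so the total variation distance would exceed $3/8$. This is a contradiction. $\square$

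### A.4 Data-driven Selection of the Partition

**Proof of Theorem 4.** For a given exponent, the heavy intervals are the same for all $\tau\le T^{-2}$, and also for all $\tau>T$. Hence $|\mathfrak F|\le K$. By Cauchy–Schwarz, merging blocks cannot increase $V$. So $V(\mathcal P\vee\mathcal Q)\le\min\{V(\mathcal P),V(\mathcal Q)\}$.

Each partition $\mathcal P\vee\mathcal Q$ with $\mathcal P,\mathcal Q\in\mathfrak F$ therefore has $\varphi\le e^{-u}$. By the proof of Theorem 1, with probability at least $1-3K^2e^{-u}=1-\delta$, all these partitions satisfy $|\sum_Js_JY_J|\le w(\mathcal P\vee\mathcal Q)$. We work on this event.

A jump either has the same block in $\mathcal P\vee\mathcal Q$ as in $\mathcal Q$, or its $\mathcal Q$-block is replaced by a larger block of $\mathcal P$. By (8), $|D(\mathcal P\vee\mathcal Q)-D(\mathcal Q)|\le B(\mathcal P)$. Then (9) gives $\widehat B(\mathcal P)\le B(\mathcal P)$.

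For any $\mathcal P\in\mathfrak F$, the triangle inequality through $\mathcal P\vee\widetilde{\mathcal P}$ and $\mathcal P$ yields

$$\begin{aligned}|\widehat{\mathrm{JSPI}}_{\widetilde{\mathcal P}}-\mathrm{JSPI}^\star|&\le\{\widehat B(\mathcal P)+2w(\widetilde{\mathcal P})\}+\{\widehat B(\widetilde{\mathcal P})+2w(\mathcal P)\}+B(\mathcal P)+w(\mathcal P)\\&\le3B(\mathcal P)+5w(\mathcal P).\end{aligned}$$

Finally, let $\alpha'=\lceil\alpha N\rceil/N$. Then $|J|^\alpha\le|J|^{\alpha'}\le e|J|^\alpha$ for every block. Part 3 of Lemma 2, applied with $\alpha'$ and the same $\lambda$, gives a partition $\mathcal P(\alpha',2^k)$ with $B+\sigma\sqrt V\le C\rho$. The hypothesis $\rho\le cx_0/\sqrt{qu}$ places this partition in $\mathfrak F$ when $c$ is small enough. Substituting it in the last display proves the theorem. $\square$
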